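# A Short Stability Proof for Model Predictive Control of Autonomous Mobility-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the stability theorem of Zhang, Rossi, and Pavone for model predictive control (MPC) of an autonomous mobility-on-demand (AMoD) system with deterministic travel times and no new arrivals. The proof rests on one inequality: at each step, the optimal cost drops by at least the number of planned pickups. It also identifies the exact horizon required. For a rebalancing weight $\rho_1>0$, the controller serves all customers, from every initial state and however ties are broken, if and only if the horizon exceeds $1+\rho_1$ times the travel-time diameter of the network. The original horizon of twice the longest trip therefore suffices whenever $\rho_1<1$, and this restriction on the weight is sharp. Finally, the same argument covers electric vehicles at the original horizon for that case, provided that the initial state is feasible, a full battery covers every trip, and the secondary weights sum to at most $1/3$.

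## I. Introduction

An autonomous mobility-on-demand (AMoD) system uses a fleet of self-driving cars to carry customers between stations. Because cars accumulate away from where they are needed, the operator must also rebalance the fleet by sending some of them on empty trips. Model predictive control (MPC) makes these decisions by computing an optimal plan over a finite horizon, executing its first step, and planning again.

A basic test of such a controller is whether it serves everyone once new requests stop. Zhang, Rossi, and Pavone [1] introduced an MPC algorithm that trades waiting time against empty driving, with a small weight on the latter. Their main theorem [1, Theorem 4.2] states that it passes this test when the horizon is at least twice the longest travel time. A companion result [1, Theorem 4.3] treats electric vehicles. The obstacle in both cases is replanning: a pickup might appear in every plan and still be postponed forever.

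*Statement of contributions:* Our aim is a short and complete proof of the main theorem of [1]. The argument given there, which is the only earlier one we know, introduces reachable sets, rescales time, and verifies the hypotheses of Moreau's theorem on set-valued Lyapunov functions [2]. Its last step shows that a pickup is possible within the horizon. That step does not weigh the pickup against the cost of rebalancing, or show that a planned pickup is executed.

We make three contributions. First, we replace this argument by a comparison of the optimal plan with two explicit plans, which settles both points and uses no outside result. Second, we show that the resulting condition on the horizon is necessary as well as sufficient, and we bound the time needed to serve all customers. In particular, this determines how small the rebalancing weight must be. Third, we apply the same argument to electric vehicles, under explicit conditions on range and weights.

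The ingredients are classical. Using the optimal cost as a Lyapunov function, and bounding it by shifting the previous plan, is the standard method of MPC analysis; see Keerthi and Gilbert [3] and the survey [4]. Examining what remains once such a function stops decreasing is the idea of LaSalle's invariance principle [5]. The maneuver of sending one vehicle to a waiting customer, with a recharge if needed, is taken from [1]. What we add is the observation that here the decrease counts *planned* pickups, so that an idle fleet is the only case left to examine.

General results on MPC without terminal conditions derive a sufficient horizon from bounds on the optimal cost in terms of the stage cost [6]. Schurig et al. [7] do this for routing on graphs, using a linear bound that is uniform in the horizon. No such bound holds here, since the total waiting time with a fixed fleet grows quadratically in the number of customers. Later work on AMoD studies other models or controllers, including forecast-driven flow models [8], first-order lag approximations [9], and drift-plus-penalty dispatch under random arrivals [10]. Iglesias et al. [8] note informally that a short horizon can strand distant customers.

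*Organization:* Section II describes the model and Section III states the regulation problem. Section IV gives the two algorithms and their stability theorems. Section V discusses two examples, and Section VI concludes. The proofs are in the Appendix.

## II. Model

We use the model of [1], written in terms of vehicle positions.

### A. AMoD model

There are $N\ge2$ stations and $m\ge1$ single-occupancy vehicles. A trip from station $i$ to station $j\ne i$ takes $t_{ij}$ steps, where $t_{ij}$ is a positive integer. Let $\delta_{ij}$ be the least total duration of a sequence of trips from $i$ to $j$, with $\delta_{ii}=0$, and put

$$T=\max_{i\ne j}t_{ij},\qquad \Delta=\max_{i,j}\delta_{ij}\le T .$$

The state consists of the numbers $d_{ij}$ of customers waiting to go from $i$ to $j\neq i$, and a position $(i,r)$ for each vehicle. Position $(i,r)$ means that the vehicle is $r$ steps from station $i$, where $0\le r<\max_{j\neq i}t_{ji}$.

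At each step, a vehicle at $(i,r)$ with $r>0$ moves to $(i,r-1)$. A vehicle at $(i,0)$ is *at station $i$*. It either waits there or starts a trip to some $j\ne i$, which moves it to $(j,t_{ij}-1)$. A trip is either *empty* or a *pickup*. At most $d_{ij}$ pickups from $i$ to $j$ may start in one step, and each lowers $d_{ij}$ by one. An *input* is a choice of these decisions for the whole fleet. The *zero input* starts no trip.

**Remark II.1 (Binary encoding).** In [1], vehicle $k$ is described by indicators ${}^rp_i^k$ (traveling to $i$ with $r$ steps left) and $u_i^k$ (has waited at $i$), exactly one of which equals $1$. Binary inputs $v_{ij}^k$ and $w_{ij}^k$ start a pickup and an empty trip, respectively. With out-of-range indicators read as zero, the updates are

$$u_i^k\leftarrow u_i^k+{}^0p_i^k-\sum_j(v_{ij}^k+w_{ij}^k),\qquad {}^rp_i^k\leftarrow{}^{r+1}p_i^k+\sum_{j:\,t_{ji}=r+1}(v_{ji}^k+w_{ji}^k).$$

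Our position $(i,0)$ corresponds to $u_i^k+{}^0p_i^k=1$. Nonnegativity of the updated $u_i^k$ says exactly that the vehicle starts at most one trip, and only from a station that it occupies. For such inputs the updates move the single $1$ as described above, so the constraints in [1] that allow one location and one task per vehicle hold. The two descriptions thus admit the same input sequences.

### B. Charging constraints

In the electric version, vehicle $k$ also has a charge $q^k\in[0,1]$. Each step of a trip lowers it by $\alpha_d>0$. Each step spent waiting replaces it by $\min\{q^k+\alpha_c,1\}$, where $\alpha_c>0$. A trip from $i$ to $j$ may start only if $q^k\ge\alpha_dt_{ij}$.

We consider only *feasible* states, in which every vehicle can finish its current trip: $q^k\ge\alpha_dr$ at position $(i,r)$. The rules above preserve this property.

### C. Objectives

The primary objective is the number of waiting customers, $D=\sum_{i,j}d_{ij}$. The secondary objectives are the duration of empty trips and, for electric vehicles, the missing charges $e^k=1-q^k$.

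## III. Problem Formulation

We start the clock after the last customer has arrived.

> **AMoD Regulation Problem (ARP)** [1]: With no further arrivals, choose inputs so that $D(t)\to0$ as $t\to\infty$.

The quantity $D=\|d\|_1$ never increases, so $d=0$ is Lyapunov stable under any controller. Solving the ARP from every state is therefore the same as making $d=0$ globally asymptotically stable, which is the notion of stability used in [1].

Fix an integer horizon $H\ge1$, denoted $t_{\rm hor}$ in [1]. A *plan* from a given state is a sequence of inputs for steps $0,\dots,H-1$ that obeys the rules of Section II. We write $D_s$ and $e_s^k$ for the values it predicts after $s$ steps, and $R$ for the total duration of the empty trips it starts.

The zero input is always allowed, which gives two constructions. The *idle plan* consists of $H$ zero inputs. The *shift* of a plan deletes its first input and appends a zero input; it is a plan from the state reached after the first step. The set of plans from any state is finite and nonempty, so optimal plans exist.

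## IV. Model Predictive Control of AMoD

We say that an algorithm *solves the ARP* if $D(t)\to0$ from every initial state and for every choice among optimal plans.

### A. MPC without charging constraints

**Algorithm 1** ([1]). Fix $\rho_1>0$. At each time, select a plan that minimizes

$$C=\sum_{s=0}^{H}D_s+\rho_1R,\tag{1}$$

and execute its first input.

The sum in [1] starts at $s=1$. Including the constant $D_0$ does not change the minimizers.

**Theorem IV.1 (Stability of Algorithm 1).** *Algorithm 1 solves the ARP if and only if*

$$H>(1+\rho_1)\Delta.\tag{2}$$

*In particular, it solves the ARP whenever $H\ge2T$ and $\rho_1<1$.*

The proof is in the Appendix. Shifting a plan lowers its cost by at least the number of its pickups. Costs are nonnegative, so the selected plans eventually contain no pickups, and the fleet comes to rest. Under (2), resting is optimal only when nobody is waiting.

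**Remark IV.2 (The rebalancing weight).** Theorem 4.2 of [1] assumes $H\ge2T$, and the remark preceding it asks for $\rho_1$ to be small without giving a bound. A bound is indispensable, since (2) fails for $\Delta=T$, $H=2T$, and $\rho_1\ge1$. Because Theorem IV.1 is an equivalence, it covers every choice of parameters for which the conclusion of that theorem holds. In the boundary case $H=(1+\rho_1)\Delta$, the proof of sufficiency still applies if ties are broken against the idle plan.

**Corollary IV.3 (Clearing time).** *Under (2), Algorithm 1 gives $D(t)=0$ for all $t\ge(H+T)D(0)$.*

### B. MPC with charging constraints

**Algorithm 2** ([1]). Fix $\rho_1,\rho_2>0$ and $\rho_c\ge0$. At each time, select a plan that obeys the charging constraints and minimizes

$$C+\sum_{k=1}^mB^k,\qquad B^k=\rho_2\sum_{s=0}^{H}e_s^k+\rho_c\,e_H^k,\tag{3}$$

and execute its first input.

The objective in [1] rewards stored charge instead of penalizing missing charge, and differs from (3) by a constant independent of the plan. That formulation also relaxes the charge update to an upper bound. The relaxation is tight at every optimum: the update is monotone, so the exact charges dominate any relaxed ones for the same inputs, and $\rho_2>0$.

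Let $L=\lceil\alpha_dT/\alpha_c\rceil$. Waiting $L$ steps restores the charge used by any one trip.

**Theorem IV.4 (Stability of Algorithm 2).** *Suppose that $\alpha_dT\le1$. Algorithm 2 solves the ARP from every feasible state if*

$$\rho_2+\alpha_d\rho_c<1\quad\text{and}\quad H-T-L>\rho_1T+\alpha_dT(\rho_2H+\rho_c).\tag{4}$$

*In particular, it does so whenever $H\ge2(1+\alpha_d/\alpha_c)T$ and $\rho_1+\rho_2+\rho_c\le1/3$.*

The horizon in the last sentence is that of [1, Theorem 4.3], which states no conditions on range or weights. The condition $\alpha_dT\le1$ is necessary, since otherwise no vehicle could carry a customer on the longest trip. Some restriction on the weights is also necessary, as Section V-B shows, although we do not claim that (4) is sharp.

The proof follows that of Theorem IV.1. The additional point is that shifting an optimal plan can raise the battery cost only for vehicles that have a pickup.

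## V. Examples

### A. AMoD regulation

The regulation experiments in [1, Section V-A] have $T=7$ and $\rho_1=0.01$. Without charging they use $H=10$. With charging they use $H=20$, $\alpha_c=0.2$, $\alpha_d=0.1$, $\rho_2=0.001$, and $\rho_c=0$. These horizons are below the respective bounds $14$ and $21$ of [1], yet both runs converge.

Our theorems cover both runs. Condition (2) holds because $10>7.07$. With charging, $\alpha_dT=0.7$ and $L=4$, and (4) reads $0.001<1$ and $9>0.084$.

### B. Effect of the charging weight

A pickup in every optimal plan does not by itself imply convergence. Take two stations with $t_{12}=t_{21}=5$, and place one fully charged vehicle and one customer at the same station. Let $\alpha_d=1/5$, $\alpha_c=1$, $\rho_2=4$, and $\rho_c<1$. Set $H=12=2(1+\alpha_d/\alpha_c)T$.

Canceling empty trips keeps a plan feasible here and lowers its cost, so only the pickup remains to be chosen. Relative to the idle plan, a pickup at step $H-x$ changes the cost by at least

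$$-x+\tfrac25\,y(y+1),\qquad y=\min\{x,5\}.$$

This is nonnegative for $2\le x\le12$. For $x=1$ the exact change is $(\rho_c-1)/5<0$. The unique optimal plan therefore makes the pickup at its last step. Its first input leaves the state unchanged, and the customer waits forever.

## VI. Conclusions and Future Work

In the absence of new arrivals, stability of the controller of [1] follows from shifting a plan and counting its pickups. This gives the exact horizon condition without charging, and a sufficient condition with charging, both independent of the fleet size and the number of customers.

Two questions are left open here. The first is to find the exact range of weights and horizons for Algorithm 2. The second is whether the same count bounds waiting times when customers continue to arrive.

## References

[1] R. Zhang, F. Rossi, and M. Pavone, "Model predictive control of autonomous mobility-on-demand systems," in *Proc. IEEE Int. Conf. on Robotics and Automation*, 2016. Numbering follows arXiv:1509.03985.

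[2] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automatic Control*, vol. 50, no. 2, pp. 169–182, 2005.

[3] S. S. Keerthi and E. G. Gilbert, "Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations," *J. Optimization Theory and Applications*, vol. 57, no. 2, pp. 265–293, 1988.

[4] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, no. 6, pp. 789–814, 2000.

[5] J. P. LaSalle, *The Stability of Dynamical Systems*. SIAM, 1976.

[6] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

[7] R. Schurig, D. Ohlin, A. Rantzer, E. Tegling, and R. Findeisen, "Model predictive control for constrained linear positive systems on graphs," arXiv:2605.28550, 2026.

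[8] R. Iglesias, F. Rossi, K. Wang, D. Hallac, J. Leskovec, and M. Pavone, "Data-driven model predictive control of autonomous mobility-on-demand systems," arXiv:1709.07032, 2017.

[9] A. Carron, F. Seccamonte, C. Ruch, E. Frazzoli, and M. N. Zeilinger, "Scalable model predictive control for autonomous mobility-on-demand systems," *IEEE Trans. Control Systems Technology*, vol. 29, no. 2, 2021.

[10] L. Li, T. Pantelidis, J. Y. J. Chow, and S. E. Jabari, "A real-time dispatching strategy for shared automated electric vehicles with performance guarantees," arXiv:2006.15615, 2020.

## Appendix

Throughout, $V(t)\ge0$ is the optimal cost at time $t$, and $n(t)$ is the number of pickups in the plan selected at time $t$.

**Proof of Theorem IV.1.** Assume (2).

*Step 1.* Shift the plan selected at time $t$. In (1), the term $D_0$ is replaced by a second copy of $D_H=D_0-n(t)$, and $R$ does not increase. Hence

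$$V(t+1)\le V(t)-n(t).\tag{5}$$

Since $V\ge0$ and $n(t)$ is a nonnegative integer, $n(t)=0$ for all large $t$.

*Step 2.* A plan without pickups costs $(H+1)D_0+\rho_1R$, so it can be optimal only if it is the idle plan. Thus the idle plan is selected at all large times, and eventually every vehicle is at a station.

*Step 3.* If a vehicle is at station $i$ and a customer waits at station $j$, the idle plan is not optimal. Indeed, send that vehicle empty along a shortest route to $j$, and make the pickup at step $\delta_{ij}<H$. This saves $H-\delta_{ij}$ in the sum in (1) and adds $\rho_1\delta_{ij}$, a strict improvement by (2). Together with Step 2, this gives $D(t)=0$ for all large $t$.

*Necessity.* Suppose that $H\le(1+\rho_1)\Delta$. Choose $i,j$ with $\delta_{ij}=\Delta$, and place all vehicles at $i$ and a single customer at $j$. A plan that makes the pickup at step $s$ has $s\ge\Delta$ and $R\ge\Delta$, so it costs $s+1+\rho_1R\ge H+1$. Every other plan also costs at least $H+1$, which is the cost of the idle plan. The algorithm may therefore idle forever, and it must do so if $H<(1+\rho_1)\Delta$. ∎

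**Proof of Corollary IV.3.** The idle plan gives $V(t)\le(H+1)D(t)$. By (5), there are at most $(H+1)D(0)$ times with $n(t)\ge1$.

Consider a maximal interval of times on which $D$ is constant and positive. If $t$ and $t+1$ lie in it and $n(t)\ge1$, then $V(t+1)<(H+1)D(t+1)$ by (5), so $n(t+1)\ge1$. The times with $n(t)=0$ thus form an initial segment of the interval. By Steps 2 and 3, no vehicle is at a station during this segment, so it contains at most $T-1$ times.

There are at most $D(0)$ such intervals. Hence $D(t)>0$ for at most $(H+1)D(0)+(T-1)D(0)$ values of $t$. The claim follows because $D$ is nonincreasing. ∎

**Proof of Theorem IV.4.** Assume (4). In an optimal plan, a vehicle with no pickup starts no trip, because canceling its trips would lower $R$ without lowering its charge at any step.

*Step 1.* Shift the plan selected at time $t$, and let $e_{H+1}^k$ be the missing charge after the appended zero input. As before, $C$ drops by at least $n(t)$. The term $B^k$ changes by

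$$\rho_2(e_{H+1}^k-e_0^k)+\rho_c(e_{H+1}^k-e_H^k)\le\rho_2+\alpha_d\rho_c.\tag{6}$$

A vehicle with no pickup finishes its current trip, if any, within $T$ steps and then waits. Since $H>T+L$, it satisfies $e_{H+1}^k\le e_H^k$ and

$$e_{H+1}^k\le\max\{e_0^k+\alpha_dT-\alpha_cL,\,0\}\le e_0^k .$$

For such a vehicle the left side of (6) is at most zero. At most $n(t)$ vehicles have a pickup, so

$$V(t+1)\le V(t)-(1-\rho_2-\alpha_d\rho_c)\,n(t).$$

By the first condition in (4), $n(t)=0$ for all large $t$.

*Step 2.* By the opening observation, the idle plan is selected at all large times. Eventually every vehicle is at a station and fully charged.

*Step 3.* Suppose that a customer is waiting at such a time. Send one vehicle directly to that customer's station, unless it is already there, and let it wait until step $T+L<H$. Its battery is then full, and it makes the pickup. Both trips are allowed because $\alpha_dT\le1$.

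The missing charge of this vehicle starts at zero and never exceeds $\alpha_dT$. Compared with the idle plan, this plan saves $H-T-L$ and adds at most $\rho_1T+\alpha_dT(\rho_2H+\rho_c)$. By (4), this contradicts the optimality of the idle plan. Hence $D(t)=0$ for all large $t$.

*The special case.* Suppose that $H\ge2(1+\alpha_d/\alpha_c)T$ and $\rho_1+\rho_2+\rho_c\le1/3$. The first condition in (4) holds because $\alpha_d\le1$. For the second, $H>2T$ gives $H\ge3$, and $L<\alpha_dT/\alpha_c+1$ gives $2(T+L)<H+2$. By integrality $2(T+L)\le H+1$, so

$$H-T-L\ \ge\ \frac{H-1}{2}\ \ge\ \frac H3\ \ge\ (\rho_1+\rho_2+\rho_c)H\ >\ \rho_1T+\alpha_dT(\rho_2H+\rho_c).\qquad∎$$
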